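# The critical line of spreading with spontaneous activation on spread-out lattices above four dimensions and on strongly non-amenable Cayley networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spreading process driven by spontaneous activations, cascades merge and can form an infinite avalanche below the directed-percolation threshold. Korchinski, Orlandi, Son and Davidsen located this transition on the loop-free directed regular network: at distance $\delta$ below the threshold, the critical rate of spontaneous activation is of order $\delta^3$. Here we determine that rate on two classes of networks with loops, up to constant factors as $\delta\to0$. The cubic law holds on every Cayley network whose spectral radius is below the inverse of its threshold, a class that contains the loop-free network. On sufficiently spread-out lattices of dimension $d\ge5$, it holds if and only if $d\ge7$. The critical rate is of order $\delta^{5/2}$ for $d=5$ and $\delta^3\log(1/\delta)$ for $d=6$, although directed percolation is mean-field in both dimensions. In both classes, critical avalanches follow the directed-percolation size law up to sizes of order $\delta^{-2}$, where mergeless avalanches are cut off.

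## I. Introduction

Activity in a neural network, like infection in a population exposed to a reservoir, spreads along links and also starts spontaneously [1,2]. In a large system many cascades are then in progress at once. They can be grouped into avalanches, or causal webs, by joining each active node to its active parents [3].

Spontaneous sources have long been expected to turn directed into isotropic percolation [4]. Korchinski, Orlandi, Son and Davidsen [5] made this quantitative for a process with spreading probability $q$ and spontaneous activation probability $p$. On the directed $k$-regular network, in the tree-like approximation, they derived the critical line and its expansion

$$p_c\approx\frac{k^5}{(k-1)^2(2k-1)}\Big(\frac1k-q\Big)^3. \tag{1}$$

They also found that avalanches without mergers are cut off at a size $s_m\sim p^{-2/3}$. Their simulations gave the same scaling on several other networks. They attributed a deviation on nearly one-dimensional networks to directed percolation not being mean-field there. To our knowledge, the order of the critical line has not been proved on any network with loops.

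The closest rigorous results concern clouds of *independent* random paths. Their percolation thresholds are known for Wiener sausages [6] and finitary random interlacements [7], with a logarithmic correction in dimension four. Cascades differ in that they branch and share one set of transmission events. Separately, dimension six is known to matter for random walk and electrical resistance on critical directed clusters [8,9].

We prove matching upper and lower bounds on the critical line without the tree-like approximation. The cubic law extends to strongly non-amenable Cayley networks and to sufficiently spread-out lattices with $d\ge7$. On such lattices with $d=5$ or $6$ it fails, and we find the laws that replace it.

## II. Results

### A. Model

Let $\Gamma$ be a countable group with identity $e$, and let $S\subset\Gamma$ have $k\ge2$ elements. The *Cayley network* has a link from $x$ to each node of $xS$. A *site* is a pair $u=(x,t_u)\in\Gamma\times\mathbb Z$, and $o=(e,0)$. A *bond* leads from $(x,t)$ to $(y,t+1)$ whenever $y\in xS$. Its two ends are *neighbours*.

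Independently, each bond is *open* with probability $q$ and each site is a *seed* with probability $p$. Write $u\to v$ if a directed open path, possibly of length zero, leads from $u$ to $v$. A site is *active* if it is reached from a seed. A node with $m$ active parents thus activates with probability $1-(1-p)(1-q)^m$, as in Ref. [5].

An *avalanche* is a connected component of active sites under the neighbour relation. Let $\mathcal W$ be the avalanche of $o$. The critical line is

$$p_c(q)=\inf\{p:\mathbb P(|\mathcal W|=\infty)>0\}.$$

The *cascade* of $u$ is $\mathcal C(u)=\{v:u\to v\}$. Put $\mathcal C=\mathcal C(o)$, and let $\mathcal C_t\subset\Gamma$ be its slice at time $t$. Its mean size is $\chi(q)=\mathbb E|\mathcal C|$. The directed-percolation threshold is $q_0=\sup\{q:\chi(q)<\infty\}$, and $\delta=q_0-q$.

We treat two classes of networks.

* **Spread-out lattices.** Here $\Gamma=\mathbb Z^d$ with $d\ge5$, and $S=\{x:0<\|x\|_\infty\le L\}$ with $L\ge L_0(d)$ sufficiently large.
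* **Strongly non-amenable networks.** By this we mean Cayley networks with $q_0\rho<1$, where $\rho$ is the spectral radius of the adjacency operator $\mathsf A$ on $\ell^2(\Gamma)$.

A sufficient condition for the second class is $\rho<k^{2/3}$. Indeed, by Cauchy–Schwarz at least $k^{2t}/\|\mathsf A^t\|^2$ nodes are reachable in $t$ steps, so $q_0\le\rho^2/k^2$. This covers the directed tree of Ref. [5] for every $k\ge2$, since $\rho\le\sqrt k$ there [10]. For large $k$ it also covers bidirectional trees and trees of triangles, where $\rho\le2\sqrt k+1$.

### B. Analytical results

Constants $c,C>0$ depend only on the network, and $f\asymp g$ means $cg\le f\le Cg$.

**Theorem 1 (critical line).** *As $\delta\downarrow0$,*

$$p_c(q)\asymp\begin{cases}
\delta^{5/2}&\text{on spread-out lattices with }d=5,\\
\delta^{3}\log(1/\delta)&\text{on spread-out lattices with }d=6,\\
\delta^{3}&\text{on spread-out lattices with }d\ge7,\\
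\delta^{3}&\text{on strongly non-amenable networks.}
\end{cases}$$

Call the avalanche of a seed *mergeless* if it equals the cascade of that seed. This is slightly narrower than the single-root condition of Ref. [5].

**Theorem 2 (merging size).** *In either class, let $\delta>0$ be small, $p=p_c(q)$ and $s_m=\delta^{-2}$. Let $\mathbb P_o$ be the law conditioned on $o$ being a seed. Then*

$$\mathbb P_o(|\mathcal W|\ge s)\asymp\mathbb P_o(|\mathcal W|\ge s,\ \mathcal W=\mathcal C)\asymp s^{-1/2}\qquad(1\le s\le cs_m),$$

*while for all $s\ge1$,*

$$\mathbb P_o(|\mathcal W|\ge s,\ \mathcal W=\mathcal C)\le Cs^{-1/2}(s_m/s)^{3/2}.$$

The tail $s^{-1/2}$ is the cumulative form of the directed-percolation exponent $3/2$. In terms of $p$, the two theorems give the following orders on the critical line.

| Network | $q_0-q$ | $s_m$ |
|---|---|---|
| Spread-out, $d=5$ | $p^{2/5}$ | $p^{-4/5}$ |
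| Spread-out, $d=6$ | $(p/\log(1/p))^{1/3}$ | $(p/\log(1/p))^{-2/3}$ |
| Spread-out, $d\ge7$, or strongly non-amenable | $p^{1/3}$ | $p^{-2/3}$ |

To treat all cases together, set $d=7$ in the non-amenable case and define

$$n=\lceil1/\delta\rceil,\qquad H=H(n)=\sum_{t=1}^nt^{2-d/2}.$$

Then $H$ is of order $\sqrt n$, $\log n$ or $1$ for $d=5$, $d=6$ or $d\ge7$. Theorem 1 says that $p_c\asymp H/n^3$.

The lower bound rests on a criterion valid on every Cayley network. Say that $u$ *touches* $u'$ if there are bond-disjoint open paths from $u$ and from $u'$ that end at neighbouring sites. Define the *merging volume*

$$\mathcal M=\sum_u\mathbb P(o\text{ touches }u).$$

In Appendix B we prove, for $q<q_0$,

$$p_c(q)\ge\frac1{\chi\mathcal M}\ge\frac1{2k\chi^3}. \tag{2}$$

For our two classes, Appendix A gives $\chi\asymp n$ and Appendix B gives $\mathcal M\le Cn^2/H$. Hence $p_c\ge cH/n^3$. Appendix C constructs an infinite avalanche at $p=CH/n^3$, which completes the proof of Theorem 1. Theorem 2 is proved in Appendix D.

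## III. Discussion

### A. General model observations

A heuristic count, not used in the proofs, explains the role of dimension six. A cascade lasts for time $n$ with probability about $1/n$. It then has about $n^2$ sites in a space-time box of volume $n^{d/2+1}$, so two long cascades in one box share about $n^{3-d/2}$ sites. For $d>6$ contacts are rare, and counting them estimates the number of mergers correctly. For $d=5$ the same pair meets many times. The transition then requires about one long cascade per box, that is, $pn^{d/2}\approx1$.

On the directed tree $\chi=1/(k\delta)$, so Eq. (2) gives $p_c\ge k^2\delta^3/2$. This matches Eq. (1), including the constant, as $k\to\infty$.

Theorem 1 also holds if active sites are joined only through open bonds. Such avalanches are smaller, and the construction in Appendix C uses only open bonds.

### B. Neuronal avalanches and disease spreading

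Mean-field statistics of isolated cascades do not determine the response to a weak drive. All the networks above have the same size exponent for isolated cascades, yet their thresholds shift according to three different laws. A measured exponent of $3/2$ therefore does not by itself justify Eq. (1) for a driven neural system or a disease with a reservoir.

### C. Open problems

We determine orders of magnitude only, so on the tree Eq. (1) remains more precise. We do not treat $d\le4$, short-range lattices or heterogeneous degrees. Nor do we identify the exponents above $s_m$, which Ref. [5] predicts to be those of undirected percolation.

## IV. Conclusions

The cubic critical line and the merging size $p^{-2/3}$ survive loops on strongly non-amenable Cayley networks and on sufficiently spread-out lattices with $d\ge7$. On such lattices with $d=5$ or $6$, repeated contacts between the same cascades change both laws. The borderline dimension for the critical line is thus six, two above that of directed percolation.

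## Appendix A: Single cascades

We use the Harris and BK inequalities and Russo's formula [11], and the tree-graph bound [12]. With $G(u,v)=\mathbb P(u\to v)$, the last reads

$$\mathbb P(u\to v,\ u\to v')\le\sum_bG(u,b)G(b,v)G(b,v'). \tag{A1}$$

In particular $\mathbb E|\mathcal C|^2\le\chi^3$.

Let $G_t$ be the matrix $G((x,0),(y,t))$. It depends only on $x^{-1}y$, so its row and column sums all equal $g_t=\mathbb E|\mathcal C_t|$. By the Markov property, $g_{t+t'}\le g_tg_{t'}$.

In both classes $1/k\le q_0<1$; in the non-amenable case this uses $\rho\ge1$. We take $q\in[q_0/2,q_0]$. At $q_0$ every $g_t\ge1$, since otherwise continuity and submultiplicativity would make $\chi$ finite above $q_0$. By thinning, an event witnessed by at most $j$ open bonds loses at most a factor $(q/q_0)^j$ in probability when $q_0$ is lowered to $q$. Hence

$$g_t\ge(q/q_0)^t,\qquad\chi\ge q_0/\delta. \tag{A2}$$

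### 1. Two-point bounds

On spread-out lattices there is a constant $B$ such that, for $q\le q_0$,

$$g_t\le B,\qquad\max G_t\le B(1+t)^{-d/2}, \tag{A3}$$

$$\sum_x|x|^2G_t(0,x)\le Bt,\qquad\mathbb P(\mathcal C_t\ne\emptyset)\le B/t\quad(t\ge1). \tag{A4}$$

The first three bounds are from Theorem 1.1 of Ref. [13], and the last is from Ref. [14]. They are stated there at $q_0$ and extend by monotonicity. They are our only lace-expansion inputs.

Equation (A3) also holds in the non-amenable case. Since $G_t\le(q\mathsf A)^t$ entrywise, $G_t$ has operator norm at most $C\vartheta^t$ for some $\vartheta<1$. This gives the second bound.

For the first, take $q<q_0$ and let $t$ maximize $g_t$. For $y$ at time $2t$, let $X_y$ count the sites $z$ at time $t$ with $o\to z\to y$. Then $\sum_y\mathbb EX_y=g_t^2$. Applying (A1) before time $t$ and its time reversal afterwards gives

$$\sum_y\mathbb EX_y^2\le g_t^2\sum_{i,j\ge0}\sum_v(G_iG_j)(e,v)^2\le Cg_t^2.$$

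By Cauchy–Schwarz, $g_t\ge g_{2t}=\sum_y\mathbb P(X_y>0)\ge g_t^2/C$. So $\max_tg_t\le C$, and continuity extends this to $q_0$.

Equation (A3) implies the following *product bound*. A product of a bounded number of matrices $G_{t_i}$ or their transposes has row and column sums at most $C$, and entries at most $C(1+\sum t_i)^{-d/2}$. To see this, bound the longest factor by its maximum and sum over the others.

For a tuple of times in $[0,4n]$, let $\ell$ be the largest minus the smallest. There are at most $Cn(1+\ell)^{j-2}$ tuples of length $j$ with a given $\ell$. Therefore

$$\sum_{\text{quadruples}}(1+\ell)^{-d/2}\le CnH,\qquad\sum_{\text{triples},\ \ell\ge R}(1+\ell)^{-d/2}\le CnR^{2-d/2}. \tag{A5}$$

### 2. Size estimates

The following mean-field estimates are known on spread-out lattices [13,15]. We prove them for both classes, following Aizenman and Newman [12] in (i), and Newman and Hutchcroft [16] in (ii).

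**Lemma 1.**

(i) *$\chi\asymp1/\delta$.*

(ii) *$\mathbb E\min(|\mathcal C|,s)\le C\sqrt s$ for all $s>0$ and $q\le q_0$.*

(iii) *If $t'\le4n$ and $I$ is a set of at least $n/2$ times in $[0,t']$, then $\sum_{t\in I}\mathbb E\big[|\mathcal C_t||\mathcal C_{t'}|\big]\ge cn^2$.*

*Proof.* (i) Fix a bond $(z,z')$, a site $y$ and an integer $R$. Let $\Omega$ consist of the sites at time $t_z$ within undirected network distance $2R$ of $z$. Let $E$ be the event that $o\to z$, that $z'\to y$, and that no open path from $o$ to $y$ avoids $\Omega$. This event is independent of the bonds leaving $\Omega$. If it occurs and those bonds are closed, then $(z,z')$ is pivotal for $o\to y$.

Suppose the first two conditions hold but some open path avoids $\Omega$. It last meets the path $o\to z$ at a site $u$ with $t_z-t_u>R$, and first meets the path $z'\to y$ at a site $v$. By BK,

$$\mathbb P(E)\ge G(o,z)G(z',y)-\sum_{u,v:\ t_z-t_u>R}G(o,u)G(u,z)G(z',v)G(u,v)G(v,y).$$

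Summed over bonds and over $y$, the right side is at least

$$k\chi^2\Big(1-B^3\sum_{i>R,\ j\ge0}(1+i+j)^{-d/2}\Big).$$

This exceeds $k\chi^2/2$ for large $R$, because $d>4$. Russo's formula gives $\chi'\ge c\chi^2$ almost everywhere, and integration gives $1/\chi\ge c\delta$. The reverse bound is (A2).

(ii) It suffices to take $s$ an integer. Let $f(q)=\mathbb E\min(|\mathcal C|,s)$. Explore $\mathcal C$ one site at a time, revealing outgoing bonds, until it is exhausted or $s$ sites are found. This reveals at most $k\min(|\mathcal C|,s)$ bonds.

Let $Y$ be the sum of $(\mathbf 1_{\rm open}-q)/(q(1-q))$ over the revealed bonds. Then $f'=\mathbb E[Y\min(|\mathcal C|,s)]$, and $\mathbb EY^2\le Cf$ by orthogonality of martingale increments. Cauchy–Schwarz gives $f'\le C\sqrt s\,f$. Integrating from $q_1=q_0(1-s^{-1/2}/2)$ gives $f(q_0)\le C\chi(q_1)\le C\sqrt s$.

(iii) By thinning we may work at $q_0$, at the cost of a factor $(q/q_0)^{8n}\ge c$. Let $h_t=\mathbb E[\,|\mathcal C_{t'}|\mid\mathcal C_t]\le B|\mathcal C_t|$ and $Y=\sum_{t\in I}h_t$. Then $Y\le B|\mathcal C|$ and $\mathbb EY\ge n/2$.

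For a small fixed $\varepsilon$, part (ii) gives $\mathbb E[Y;|\mathcal C|\le\varepsilon n^2]\le n/4$ and $\mathbb P(|\mathcal C|>\varepsilon n^2)\le C/n$. Thus $\mathbb EY^2\ge cn^3$ by Cauchy–Schwarz. Finally,

$$\sum_{t\in I}\mathbb E\big[|\mathcal C_t||\mathcal C_{t'}|\big]\ge\frac1B\sum_{t\in I}\mathbb Eh_t^2\ge\frac{\mathbb EY^2}{B|I|}\ge cn^2.\qquad\square$$

## Appendix B: The merging volume

### 1. Proof of Eq. (2)

For $q<q_0$, every site has almost surely finitely many ancestors and descendants. Let each active site that is not a seed choose one open bond arriving from an active site. The chosen bonds partition the active sites into finite trees, each rooted at a seed.

Suppose $\mathcal W$ is infinite. Then for every $j$ there are distinct trees $T_0\ni o,T_1,\dots,T_j$ and neighbouring sites $v_i\in T_i$, $u_{i+1}\in T_{i+1}$. Put $u_0=o$ and $v_j=u_j$. Let $r_i$ be the root of $T_i$, and $b_i$ the last common ancestor of $u_i$ and $v_i$ in $T_i$. The following events occur disjointly:

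* $b_0\to o$;
* for each $i\le j$, $r_i$ is a seed and $r_i\to b_i$;
* for each $i<j$, $b_i$ touches $b_{i+1}$.

Applying BK and summing over the $r_i$ and $b_i$ gives

$$\mathbb P(|\mathcal W|=\infty)\le\chi\,(p\chi)^{j+1}\mathcal M^j.$$

This tends to zero if $p\chi\mathcal M<1$. BK also gives $\mathcal M\le2k\chi^2$. $\square$

**Lemma 2.** *In both classes, $\mathcal M\le Cn^2/H$.*

For $d\ge7$, including the non-amenable case, this follows from $\mathcal M\le2k\chi^2$. The rest of this appendix proves it for $d=5,6$. We regard $G_t$ as an even function on $\mathbb Z^d$.

### 2. Reduction to two independent cascades

Let $\mathcal C'$ be the cascade of $o$ in an independent configuration. For a set of times $I$, define

$$D_I=\bigcup_{t\in I}\{z-z':z\in\mathcal C_t,\ z'\in\mathcal C'_t\},\qquad\kappa_I(x)=\mathbb P(x\in D_I).$$

A union bound over the ancestors of $z$ and $z'$ at time $a\ge0$ gives

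$$\kappa_{a+I}\le G_a*G_a*\kappa_I. \tag{B1}$$

If $o$ touches $u$, an open path leads from $u$ to the set $\bar{\mathcal C}$ formed by $\mathcal C$ and its neighbours. Stopped on first reaching $\bar{\mathcal C}$, this path uses no bond leaving a site of $\mathcal C$. Conditioning on $\mathcal C$ reveals only such bonds, so

$$\mathbb P(o\text{ touches }u)\le\mathbb P(\mathcal C'(u)\cap\bar{\mathcal C}\ne\emptyset).$$

The set $\bar{\mathcal C}$ is a union of $2k+1$ translates of $\mathcal C$. Applying the Markov property at the later of the two starting times, we obtain

$$\mathcal M\le2(2k+1)\,\chi\,\mathbb E|D_{[0,\infty)}|. \tag{B2}$$

For $l$ a power of two, let $u(l)=\mathbb E|D_{[l,2l)}|$, evaluated at $q_0$. We will show

$$u(l)\le Cl/H(l). \tag{B3}$$

This implies Lemma 2. Let $l_0$ be the power of two in $[n,2n)$. At parameter $q$, monotonicity and (B1) give

$$\mathbb E|D_{[0,\infty)}|\le1+\sum_{l<l_0}u(l)+u(l_0)\sum_{j\ge0}g_{jl_0}^2.$$

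Since $g_{jl_0}\le Bg_t$ for $t\le jl_0$, the last sum is at most $1+B^2\chi/l_0\le C$. The right side is therefore at most $Cn/H$, and (B2) gives the lemma.

In proving (B3) we work at $q_0$. All scales and scale ratios are powers of two. By (B1),

$$u(Kl)\le B^2K\,u(l). \tag{B4}$$

### 3. Five dimensions

Put $w(l)=l^{-5/4}\sum_x|x|^{3/2}\kappa_{[l,2l)}(x)$. If $x\in D_{[l,2l)}$, both cascades survive to time $l$, so $\kappa_{[l,2l)}\le B^2/l^2$. Splitting at $|x|=\sqrt l$ gives

$$u(l)\le C\sqrt l\,(1+w(l)). \tag{B5}$$

Let $M=Kl$ and $\lambda\ge1$. The points with $|x|\le2\lambda\sqrt M$ contribute at most $C\lambda^{13/2}$ to $w(M)$. For the other points, cover $[M,2M)$ by $K$ translates $a+[l,2l)$ with $a\le2M$. Apply (B1) together with

$$|y+z|^{3/2}\mathbf 1_{|y+z|>2\lambda\sqrt M}\le2^{3/2}\big(|y|^{3/2}\mathbf 1_{|y|>\lambda\sqrt M}+|z|^{3/2}\big).$$

By (A4), $\sum_{|y|>\lambda\sqrt M}|y|^{3/2}(G_a*G_a)(y)\le C\lambda^{-1/2}M^{3/4}$. Using (B5), we get

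$$w(Kl)\le C\lambda^{13/2}+C(K/\lambda)^{1/2}(1+w(l))+CK^{-1/4}w(l),$$

with $C$ independent of $K$ and $\lambda$. Choose $K$ large and then $\lambda$ large, so that $w(Kl)\le C'+w(l)/2$. Then $w$ is bounded along the powers of $K$. Equations (B5) and (B4) give $u(l)\le C\sqrt l$, which is (B3).

### 4. Six dimensions

Put $\phi(l)=u(l)/l$. Let $l=2^{2^i}$ with $i$ large, and $N=l^2$. We claim that

$$\phi(N)\le\max\{\phi(l)/2,\ C/\log N\}. \tag{B6}$$

Then $\phi(l)\log l$ is bounded along this sequence, and (B4) gives (B3) at the intermediate scales.

Write $\phi=\phi(N)$. We may assume $\phi>\phi(l)/2$ and $\phi>1/\log N$. For $l\le m\le N$, partition $[N,2N)$ into intervals $I$ of length $m$ and set $V(m)=\sum_I\mathbb E|D_I|$. This is nonincreasing in $m$, so by (B1)

$$\phi N=V(N)\le V(m)\le V(l)\le2B^2\phi N. \tag{B7}$$

We show that there are constants $K,c$ such that

$$V(m)-V(Km)\ge c\phi^2N\qquad\text{whenever }N^{3/4}\le m\le N/(2K). \tag{B8}$$

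Summing (B8) over $c\log N$ successive scales and using (B7) gives $\phi\le C/\log N$, and hence (B6).

Let $M=Km$. Until $K$ is chosen, constants do not depend on it. Fix $x\in\mathbb Z^6$ and an interval $J=[a,a+M)$ of the partition at scale $M$. Let $Y\le K$ count the intervals $I\subset J$ with $x\in D_I$. Let $\mathcal F$ be generated by both configurations up to time $a-M$, and put

$$h_I=\mathbb P(x\in D_I\mid\mathcal F),\qquad h=\sum_{I\subset J}h_I.$$

We have $Y-\mathbf 1_{Y>0}\ge Y(Y-1)/K$. The events $\{x\in D_I\}$ are increasing, so the Harris inequality, applied given $\mathcal F$, yields

$$V(m)-V(M)\ge\frac1K\Big(\sum_{J,x}\mathbb Eh^2-\sum_{I,x}\mathbb Eh_I^2\Big). \tag{B9}$$

*The first sum.* Fix $\lambda\ge1$. Let $E\in\mathcal F$ be the event that some $y\in\mathcal C_{a-2M}$ and $y'\in\mathcal C'_{a-2M}$ both have descendants at time $a-M$ and satisfy $|x-y+y'|\le\lambda\sqrt M$. By (A3) and (A4),

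$$\sum_{J,x}\mathbb P(E)\le\frac NM\cdot\frac C{M^2}\cdot\lambda^6M^3=C\lambda^6N.$$

If $x\in D_I$ and $E$ fails, the ancestors $y,y'$ of a pair representing $x$ must have $|x-y+y'|>\lambda\sqrt M$. Thus

$$\sum_x\mathbb P(x\in D_I,\ E^c)\le\frac{B^2}{\lambda^2M}\sum_z|z|^2\kappa_{I-a+2M}(z)\le\frac{C}{\lambda^2M}\cdot\frac ml\big(Mu(l)+l^2\big).$$

Here we covered $I-a+2M\subset[2M,3M)$ by $m/l$ translates of $[l,2l)$, applied (B1), and used

$$\sum_z|z|^2\kappa_{[l,2l)}(z)\le\sum_{l\le t<2l}\sum_z|z|^2(G_t*G_t)(z)\le Cl^2.$$

Our assumptions give $u(l)\le2\phi l$ and $l\le M\phi$, so $\sum_x\mathbb P(x\in D_I,E^c)\le C\lambda^{-2}\phi m$. For a large fixed $\lambda$, (B7) now gives

$$\sum_{J,x}\mathbb E[h\mathbf 1_E]=\sum_{J,x}\mathbb E[Y\mathbf 1_E]\ge\phi N/2.$$

By Cauchy–Schwarz, $\sum_{J,x}\mathbb Eh^2\ge c_1\phi^2N$.

*The second sum.* With $\kappa=\kappa_{I-a+M}$, which is an even function,

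$$h_I\le\sum_{y\in\mathcal C_{a-M},\ y'\in\mathcal C'_{a-M}}\kappa(x-y+y').$$

Hence $\sum_x\mathbb Eh_I^2\le(\Pi*\Pi*\kappa*\kappa)(0)$, where by (A1)

$$\Pi(z)=\sum_y\mathbb P(y,\ y+z\in\mathcal C_{a-M})\le B\sum_{j\ge0}(G_j*G_j)(z).$$

By (B1), $\kappa$ is at most a sum of $m/l$ functions $G_b*G_b*\kappa_{[l,2l)}$ with $b\ge M/2$. The product bound gives

$$\sum_x\mathbb Eh_I^2\le C(\phi m)^2\sum_{j,j'\ge0}(M+j+j')^{-3}\le C\phi^2m^2/M.$$

Summing over the $N/m$ intervals gives at most $C\phi^2N/K$. For a large fixed $K$ this is below $c_1\phi^2N/2$. Then (B9) gives (B8), and Lemma 2 follows. $\square$

## Appendix C: Construction of an infinite avalanche

We show that $p_c\le KH/n^3$ for a large constant $K$ and all large $n$. The argument is a second-moment method of the kind used for oriented percolation and linear stochastic evolutions [17]. One replica is frozen, as in Birkner's treatment of directed polymers [18]. To handle $d=5,6$, we cap the number of contacts between two cascades at $H$.

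### 1. Relays

In this appendix, $x$ is a site at time $0$ and $y$ a site at time $4n$, and both are identified with their nodes. The sites $r,a,b$ satisfy

$$0<t_r\le n,\qquad2n<t_a\le3n,\qquad0<t_b\le3n.$$

A *relay* for $(x,r,a,y)$ consists of four bond-disjoint directed paths

$$x\to a,\qquad r\to b,\qquad b\to a,\qquad b\to y,$$

for some $b$. The last three form its *fork*. Let $N(x,r,y)$ count the sites $a$ for which an open relay exists, and define

$$A(x,y)=\sum_r\mathbf 1_{r\text{ is a seed}}\min\{N(x,r,y),H\}.$$

If $x$ is active and $A(x,y)>0$, then $y$ is active and lies in the avalanche of $x$. Put $m=\sum_y\mathbb EA(x,y)$ and $Q=\mathbb EA/m$. The matrix $Q$ is doubly stochastic and does not depend on $p$.

**Lemma 3.** *For large $n$, $m\ge cpn^3$.*

*Proof.* Fix $x$ and $r$, and take $\mathcal C(r)$ and $\mathcal C'(x)$ in independent configurations. Let $X$ count the sites $a$ in both cascades. Let $X_0\le X$ count those reached from $x$ by a path that is open in the second configuration and meets $\mathcal C(r)$ only at $a$.

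Form a third configuration by using the first on bonds leaving sites of $\mathcal C(r)$ and the second elsewhere. It has the original law. In it, $N(x,r,y)\ge X_0$ whenever $y\in\mathcal C(r)$. Writing $\langle F\rangle=\sum_{r,y}\mathbb E[F;\,y\in\mathcal C(r)]$, we obtain

$$m\ge p\,\langle\min(X_0,H)\rangle. \tag{C1}$$

We first bound $\langle X^2\rangle$. Suppose $a,a'$ lie in both cascades and $y\in\mathcal C(r)$. The paths from $x$ to $a,a'$ branch at some $u$, and those from $r$ branch at some $v$. The path to $y$ leaves the latter tree from one of its three branches.

Apply BK. Summing over $r$, over $y$, and over the branch and time at which the path to $y$ leaves, costs a factor $Cn^2$. What remains is $G(x,u)$ times a closed loop through $u,a,v,a'$, made of at most five matrices. For fixed $t_u,t_a,t_v,t_{a'}$, its sum over nodes is at most $C(1+\ell)^{-d/2}$ by the product bound. By (A5),

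$$\langle X_0^2\rangle\le\langle X^2\rangle\le Cn^3H. \tag{C2}$$

Next fix an integer $R\le n/2$, and let $X_1$ be the part of $X$ with $t_a>2n+R$. Translation invariance, (A2) and Lemma 1(iii) give

$$\langle X_1\rangle=\sum_{t_r}\sum_{t_a>2n+R}g_{t_a}\,\mathbb E\big[|\mathcal C_{t_a-t_r}||\mathcal C_{4n-t_r}|\big]\ge cn^3,$$

with $c$ independent of $R$.

For each $a$ counted by $X_1$, follow an open path of the second configuration from $x$ to $a$. Let $z$ be its first site in $\mathcal C(r)$. If $t_a-t_z<R$, then $z$ is counted by $X_0$, and each $z$ accounts for at most $k^R$ such sites $a$. The sites with $t_a-t_z\ge R$ are bounded by the preceding diagram with $u=a'=z$, where $z$ may have any time. The second sum in (A5) then gives

$$\langle X_1\rangle\le k^R\langle X_0\rangle+Cn^3R^{2-d/2}.$$

For a large fixed $R$ this yields $\langle X_0\rangle\ge cn^3$. Finally, $\min(X_0,H)\ge\varepsilon X_0-\varepsilon^2X_0^2/H$ for $0<\varepsilon\le1$. Taking $\varepsilon$ small and using (C1) and (C2) proves the lemma. $\square$

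**Lemma 4.** *For large $n$ and all $j\ge1$, the entries of $Q^j$ are at most $C(nj)^{-d/2}$.*

*Proof.* BK and Lemma 3 give, entrywise,

$$Q\le Cn^{-2}\sum_{t_b\le t_a}G_{t_a}G_{t_a-t_b}^{\mathsf T}G_{4n-t_b}.$$

In the non-amenable case $Q$ therefore has operator norm at most $C\vartheta^n\le\vartheta^{n/2}$, which suffices.

On the lattice, $Q$ is a probability distribution with maximum at most $Cn^{-d/2}$ and second moment at most $Cn$. Choose $\Lambda=C\sqrt n$ so that the restriction $Q_1$ of $Q$ to $|x|\le\Lambda$ has mass at least $1/2$. For a small fixed $\varepsilon$, every slab of width $\varepsilon\sqrt n$ has $Q_1$-mass at most $1/4$. So for $|\xi|\le1/\Lambda$,

$$1-|\hat Q(\xi)|^2\ge\sum_{x,x'}Q_1(x)Q_1(x')\big(1-\cos(\xi\cdot(x-x'))\big)\ge cn|\xi|^2.$$

Esseen's inequality [19] bounds the mass that a probability measure $\nu$ gives to any ball of radius $\Lambda$ by $C\Lambda^d\int_{|\xi|\le1/\Lambda}|\hat\nu|$. For $\nu=Q^{*j}$ this is at most $Cj^{-d/2}$, so $Q^{*j}*Q_1\le C(nj)^{-d/2}$. Now

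$$Q^{*j}=(Q-Q_1)^{*j}+Q_1*\sum_{i<j}(Q-Q_1)^{*i}*Q^{*(j-1-i)},$$

and the sum has mass at most $2$. Convolving with $Q^{*j}$ gives $Q^{*2j}\le C2^{-j}n^{-d/2}+C(nj)^{-d/2}$. Odd powers follow because $\max Q^{*j}$ is nonincreasing in $j$. $\square$

### 2. Freezing one replica

Set $p=KH/n^3$, with $n$ so large that $pn^2\le1$. Constants below do not depend on $K$. Let $A_i$ be the copy of $A$ in the time block $[4(i-1)n,4in]$. These matrices are independent, so

$$Z_j=m^{-j}\sum_y(A_1\cdots A_j)(e,y)$$

has mean one. It suffices to bound $\mathbb EZ_j^2$ uniformly in $j$. Indeed, the decreasing events $\{Z_j>0\}$ then all occur with positive probability. They are independent of whether $o$ is a seed, and if it is, they force $|\mathcal W|=\infty$.

Order the relays for each $(x,r,a,y)$. Then $\min(N,H)$ is the sum, over $a$ and over relays, of the indicator that the relay is open times the decreasing function

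$$\mathbf 1_{\text{no earlier relay is open}}\,\min(1,H/N).$$

Consequently $Z_j=\sum_w\mathbf 1_wf_w$. Here $w$ runs over chains of $j$ relays, $\mathbf 1_w$ indicates that their bonds are open and their sites $r$ are seeds, and $f_w\ge0$ is decreasing.

Let $\mathbb P^w$ be the product measure with those bonds and seeds forced. Since $Z_j$ is increasing, the Harris inequality gives $\mathbb E^w[f_wZ_j]\le\mathbb E^wf_w\,\mathbb E^wZ_j$. Multiplying by $\mathbb E\mathbf 1_w$ and summing over $w$,

$$\mathbb EZ_j^2\le\sup_w\mathbb E^wZ_j. \tag{C3}$$

The blocks remain independent under $\mathbb P^w$.

### 3. One block

Let $W$ be the set of sites of $w$ in one block. It has at most four sites at each time. Put

$$\varphi(u)=\sum_{z\in W}G(u,z),\qquad\psi(u)=\sum_{z\in W}G(z,u).$$

On each time slice, both functions have $\ell^1$ norm at most $Cn$. They also have $\ell^2$ norm at most $C$, because the rows and columns of $G_t$ have $\ell^2$ norm at most $B(1+t)^{-d/4}$ and $d>4$. Thus

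$$\sum_r\mathbb P^w(r\text{ is a seed})\,\varphi(r)\le C+Cpn^2\le C. \tag{C4}$$

Expanding $\varphi$ and $\psi$, and using the product bound and the first sum in (A5), also gives

$$\sum_{a,b}\psi(a)G(b,a)\big(\varphi(b)+\psi(b)\big)\le CnH. \tag{C5}$$

Relays that avoid $W$ are unaffected by the forcing. Since $\min(\cdot,H)$ is subadditive, $\mathbb E^wA\le mQ+U$, where

$$U(x,y)=\mathbb E^w\sum_r\mathbf 1_{r\text{ is a seed}}\min(N^*,H)$$

and $N^*$ counts the sites $a$ that have an open relay meeting $W$.

From a path that meets $W$, keep only the segment before its first visit and the segment after its last. These segments contain no forced bond, so BK applies to them. The path $x\to a$ then has weight $G(x,a)$ if it avoids $W$, and $\varphi(x)\psi(a)$ otherwise. After summing over $r$ with (C4), the fork has the following weights, up to a constant.

| Branches meeting $W$ | Weight |
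|---|---|
| none | $F_0(a,y)=pn\sum_bG(b,a)G(b,y)$ |
| only $b\to y$ | $F_1(a,y)=pn\sum_bG(b,a)\varphi(b)\,\psi(y)$ |
| only $r\to b$ | $F_2(a,y)=\sum_b\psi(b)G(b,a)G(b,y)$ |
| only $b\to a$ | $\psi(a)\,pn\sum_b\varphi(b)G(b,y)$ |
| at least two | $\psi(a)\psi(y)$ |

In the last row we keep the disjoint connections from $r$ to $W$, from $W$ to $a$, and from $W$ to $y$, which the fork must contain. Write the sum of the last two rows as $\psi(a)F_3(y)$.

If $x\to a$ meets $W$ and the fork is of one of the last two types, we use the cap: we discard the segments ending at $a$ and replace the sum over $a$ by $H$. In all other cases we sum over $a$. This gives

$$\begin{aligned}U(x,y)\le{}&C\sum_aG(x,a)\big[F_1+F_2+\psi(a)F_3\big]\\&+C\varphi(x)\Big[HF_3+\sum_a\psi(a)(F_0+F_1+F_2)\Big].\end{aligned} \tag{C6}$$

### 4. Summing over blocks

Put $\mu=K^{-1/2}\le1$, and take $n$ so large that $n^{1-d/4}\le\mu$. For functions on $\Gamma$, define

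$$\|f\|=\|f\|_2+\frac\mu n\|f\|_1.$$

As functions of $y$, we have $\|\psi\|\le C$ and $\|G(b,\cdot)\|\le C\mu/n$, the latter because $t_b\le3n$. Using $pn^2\le1$ and (C5), we find

$$\|F_3\|\le C,\qquad\sum_a\big(\|F_1\|+\|F_2\|+\psi(a)\|F_3\|\big)\le C(pn^4+n^2)\le Cn^2,$$

$$\sum_a\psi(a)\|F_0\|\le C\mu pn^3,\qquad\sum_a\psi(a)\big(\|F_1\|+\|F_2\|\big)\le C\Big(pn+\frac1n\Big)nH\le CH.$$

Let $f\ge0$ with $\|f\|\le1$, so that $\|f\|_1\le n/\mu$. Put $\eta_i=(1+i)^{-d/2}$. For all $i\ge0$,

$$\sum_x(fQ^i)(x)G(x,a)\le\frac{C\eta_in^{1-d/2}}{\mu}\le\frac{C\eta_iH}{\mu n^2},\qquad\sum_x(fQ^i)(x)\varphi(x)\le C\eta_i.$$

For $i=0$ these follow from (A3) and Cauchy–Schwarz respectively. For $i\ge1$ they follow from Lemma 4 and $n^{2-d/2}\le\mu$. We also used $H\ge n^{3-d/2}$.

Inserting these estimates in (C6) and using Lemma 3 gives

$$\|fQ^iU/m\|\le C\eta_i\,\frac{H/\mu+\mu pn^3}{pn^3}\le C\eta_iK^{-1/2},$$

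uniformly in $w$ and in the block. Fix $K$ so that the right side sums over $i\ge0$ to at most $1/2$.

Now expand $\prod_{i\le j}(Q+U_i/m)$ according to the positions of the factors $U_i$, and apply it to the indicator of $e$, which has norm at most $2$. The final power of $Q$ preserves the $\ell^1$ norm. The terms with exactly $l$ factors $U_i$ therefore have total $\ell^1$ norm at most $(2n/\mu)2^{-l}$. Hence $\mathbb E^wZ_j\le4n/\mu$ for all $j$ and $w$.

By (C3), $\mathbb P(|\mathcal W|=\infty)>0$. This completes the proof of Theorem 1. $\square$

## Appendix D: Mergeless avalanches

Let $p=p_c(q)$, and let $o$ be a seed. If $\mathcal W\ne\mathcal C$, some active site outside $\mathcal C$ has a neighbour in $\mathcal C$. An open path from a seed to that site avoids $\mathcal C$, so $o$ touches another seed. By Theorem 1 and Lemma 2,

$$\mathbb P_o(\mathcal W\ne\mathcal C)\le p\mathcal M\le C\delta=Cs_m^{-1/2}. \tag{D1}$$

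Lemma 1(ii) gives $\mathbb P(|\mathcal C|\ge s)\le Cs^{-1/2}$. Also $\mathbb P(|\mathcal C|\ge s)\le\chi^3/s^2\le Cs_m^{3/2}/s^2$, which proves the last assertion of Theorem 2.

For the lower bound, put $q'=q_0-\varepsilon s^{-1/2}$. For a small fixed $\varepsilon$, (A2) and Lemma 1(ii) give $\mathbb E_{q'}[|\mathcal C|;|\mathcal C|<s]\le\chi(q')/2$. By Cauchy–Schwarz and Lemma 1(i),

$$\mathbb P_{q'}(|\mathcal C|\ge s)\ge\frac{(\chi(q')/2)^2}{\chi(q')^3}\ge cs^{-1/2}.$$

If $s\le\varepsilon^2s_m$ then $q'\le q$, so the same bound holds at $q$. For $s\le cs_m$ with $c$ small enough, the error in (D1) is at most half of this lower bound. Theorem 2 follows. $\square$
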